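\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{question}[thm]{Question}

\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\pix}{pix}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\drop}{drop}
\DeclareMathOperator{\des}{des}
\DeclareMathOperator{\pk}{pk}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dasc}{dasc}
\DeclareMathOperator{\ddes}{ddes}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\CT}{CT}
\newcommand{\Sn}{\mathfrak{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}

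\title{Derangements without long increasing subsequences:\\ statistics and recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gessel proved in 1990 that the number of permutations with no increasing subsequence of length $k$ is P-recursive. We prove the same for derangements, for every $k$. More generally, the joint distribution of fixed points, excedances, pixed points, descents, peaks, valleys, double ascents, and double descents over $12\cdots k$-avoiding permutations has a D-finite generating function. For fixed points we give an explicit constant term formula. We also show that very few patterns behave in this way. Unless $\sigma$ is $321$ or a direct sum of copies of $1$ and $21$, the excedance polynomials of $\sigma$-avoiding derangements are not P-recursive, and neither are those of $\sigma$-avoiding permutations.
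\end{abstract}

\section{Introduction}

We write $\Sn_n$ for the set of permutations of $[n]\coloneqq\{1,2,\dots,n\}$. A permutation of length $|\pi|=n$ will be viewed both as a word $\pi=\pi_1\pi_2\cdots\pi_n$ and as the set of \textit{points} $(i,\pi_i)$ in the plane. A position $i$, or the corresponding point, is a \textit{fixed point} if $\pi_i=i$, an \textit{excedance} if $\pi_i>i$, and a \textit{drop} if $\pi_i<i$. The numbers of these are $\fix(\pi)$, $\exc(\pi)$, and $\drop(\pi)$, and $\pi$ is a \textit{derangement} if $\fix(\pi)=0$.

The \textit{descent word} of a nonempty permutation $\pi$ has length $n-1$. Its $i$th letter is $\mathsf{A}$ if $\pi_i<\pi_{i+1}$ and $\mathsf{D}$ otherwise. The numbers of descents, peaks, valleys, double ascents, and double descents of $\pi$ are the numbers of factors $\mathsf{D}$, $\mathsf{AD}$, $\mathsf{DA}$, $\mathsf{AA}$, and $\mathsf{DD}$ in this word. We denote them by $\des$, $\pk$, $\val$, $\dasc$, and $\ddes$.

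A \textit{desarrangement} is a permutation whose longest decreasing prefix has even length. D\'esarm\'enien \cite{Des} showed that $\Sn_n$ contains as many desarrangements as derangements. Each permutation is, in exactly one way, an increasing word followed by a desarrangement. Foata and Han \cite{FH} call the letters of the increasing word \textit{pixed points}, and their number is $\pix(\pi)$. For example, $\pi=5764132$ has descent word $\mathsf{ADDDAD}$, and
\[
\fix(\pi)=1,\qquad \exc(\pi)=3,\qquad \des(\pi)=4,\qquad \pix(\pi)=1.
\]

The \textit{pattern} of a word with distinct letters is the permutation whose letters are in the same relative order. We say that $\pi$ \textit{avoids} $\sigma$ if none of its subsequences has pattern $\sigma$, and we write $\Sn_n(\sigma)$ for the set of such $\pi\in\Sn_n$. Let
\[
E_n(\sigma;t)\coloneqq\sum_{\pi\in\Sn_n(\sigma)}t^{\exc(\pi)}
\qquad\text{and}\qquad
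\tilde E_n(\sigma;t)\coloneqq\sum_{\substack{\pi\in\Sn_n(\sigma)\\ \fix(\pi)=0}}t^{\exc(\pi)} .
\]
These are the $\sigma$-avoiding versions of the Eulerian and derangement polynomials, and $\tilde d_n(\sigma)\coloneqq\tilde E_n(\sigma;1)$ counts $\sigma$-avoiding derangements.

The study of fixed points under pattern restrictions began with Robertson--Saracino--Zeilberger \cite{RSZ} and Mansour--Robertson \cite{MR}. Elizalde \cite{Eli04,Eli12} added excedances. He found an algebraic generating function for $(\fix,\exc)$ when $\sigma$ is $132$, $213$, or $321$, and a continued fraction when $\sigma$ is $231$ or $312$. For $123$ he gave summation formulas for $\fix$ alone. Asymptotic results for patterns of length 3 appear in \cite{HRS,MP}, and Vatter \cite{Vat} surveys open problems on derangements in permutation classes. Bsila, Cox, Hugo, Styron, and Zhuang \cite{BCHSZ} counted desarrangements by the five descent statistics above, and compared desarrangements with derangements under restrictions of length 3. Their conjecture on $\fix$ and $\pix$ has since been proved by Dong and Xu \cite{DX} and by Henke, Stephens, and Zhuang \cite{HSZ}.

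For longer patterns one cannot expect simple formulas, and one asks instead for a recurrence. A sequence $P_n$ of numbers or polynomials is \textit{P-recursive} if it satisfies a nontrivial relation
\[
c_0P_n+c_1P_{n+1}+\cdots+c_rP_{n+r}=0\qquad(n\ge0),
\]
where the $c_j$ are polynomials in $n$ and in the variables of the $P_n$. Equivalently, $\sum_nP_nx^n$ satisfies a nontrivial linear differential equation in $x$ with polynomial coefficients \cite[Section 6.4]{EC2}. A power series is \textit{D-finite} if it satisfies such an equation in each of its variables.

Gessel \cite{Ges90} proved that $|\Sn_n(12\cdots k)|$ is P-recursive for every $k$. His proof goes through the Robinson--Schensted correspondence, which is well suited to desarrangements because the recording tableau determines the descent word. Fixed points of involutions can be read from the shape of the tableau, and have been counted in this setting by Baik and Rains \cite{BR}. No comparable description is available for the fixed points of a general permutation.

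In Section \ref{s-inc} we prove that \textit{$\tilde d_n(12\cdots k)$ is nevertheless P-recursive for every $k$}. In fact, the joint distribution of $\fix$, $\exc$, $\pix$, and the five descent statistics over $\Sn_n(12\cdots k)$ has a D-finite generating function (Theorem \ref{t-main}). To our knowledge, the statement about derangements is new for all $k\ge4$, and the statement about $(\fix,\exc)$ is new already for $k=3$. The proof has two parts. First, a bounded number of points of a $12\cdots k$-avoiding permutation determine where every point lies relative to the diagonal. Second, permutations with a bounded number of marked points can be counted exactly, by applying Knuth transformations between the marks.

In Section \ref{s-other} we prove that \textit{neither $E_n(\sigma;t)$ nor $\tilde E_n(\sigma;t)$ is P-recursive unless $\sigma$ is $321$ or a direct sum of copies of $1$ and $21$} (Theorem \ref{t-neg}). Together with Elizalde's results, our two theorems decide the P-recursiveness of these polynomials for all monotone patterns, for all patterns of length 3, and for all but a Fibonacci number of the $k!$ patterns of each length $k$. We close with a comparison to desarrangements and a question about the remaining patterns.

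\section{Counting $12\cdots k$-avoiding permutations by statistics}\label{s-inc}

Throughout this section we fix $k\ge2$ and put $d\coloneqq k-1$. Our aim is the following theorem.

\begin{thm}\label{t-main}
The series
\[
\sum_{n=0}^{\infty}\ \sum_{\pi\in\Sn_n(12\cdots k)}
s^{\fix(\pi)}t^{\exc(\pi)}y_1^{\pix(\pi)}y_2^{\des(\pi)}y_3^{\pk(\pi)}y_4^{\val(\pi)}y_5^{\dasc(\pi)}y_6^{\ddes(\pi)}x^n
\]
is D-finite. In particular, the numbers $\tilde d_n(12\cdots k)$ and the polynomials $E_n(12\cdots k;t)$ and $\tilde E_n(12\cdots k;t)$ are P-recursive.
\end{thm}

Below, $y$ stands for a finite list of variables that record statistics. It may include $s$ and $t$.

\subsection{Descent weights and Knuth classes}

Let $\bA$ and $\bD$ be square matrices of the same size over $\mathbb{Q}[y]$. Given a word $u$ with $n\ge1$ distinct letters, let $\bU_i=\bA$ if $u_i<u_{i+1}$ and $\bU_i=\bD$ otherwise, and define
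\[
\bW(u)\coloneqq\bU_1\bU_2\cdots\bU_{n-1}\bD .
\]
The empty word receives the identity matrix $\bI$. Put $\bV_l\coloneqq(\bA-\bD)^{l-1}\bD$. Writing each factor $\bA$ as $\bD+(\bA-\bD)$ and expanding gives
\begin{equation}\label{e-seg}
\bW(u)=\sum\bV_{L_1}\bV_{L_2}\cdots\bV_{L_r}.
\end{equation}
Here the sum is over all ways of cutting $u$ into nonempty increasing \textit{segments}, and $L_1,\dots,L_r$ are their lengths from left to right. This is the inclusion--exclusion behind Gessel's run theorem \cite{GesThesis} and its matrix version due to Zhuang \cite{Zhu}, which is the main tool in \cite[Section 2]{BCHSZ}.

Take variables $a=(a_1,\dots,a_d)$ and $\bar a=(\bar a_1,\dots,\bar a_d)$. The \textit{constant term} operator $\CT$ keeps the monomials in which every barred variable has the same exponent as its unbarred partner, and then sets these variables equal to $1$. Thus $\bar a_c$ plays the role of $a_c^{-1}$. With $e_l$ denoting the elementary symmetric polynomial, let
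\[
\Delta(a)\coloneqq\prod_{1\le c<c'\le d}(1-\bar a_ca_{c'})
\qquad\text{and}\qquad
\bT(\bar a)\coloneqq\Bigl(\bI-\sum_{l=1}^d\bV_l\,e_l(\bar a)\Bigr)^{-1}.
\]
Finally, let
\[
F_u(a)\coloneqq\sum a_1^{|u^{(1)}|}\cdots a_d^{|u^{(d)}|},
\]
summed over all factorizations $u=u^{(1)}\cdots u^{(d)}$ into $d$ possibly empty decreasing words. This is the fundamental quasisymmetric polynomial \cite{Ges84} indexed by the set $\{i:u_i<u_{i+1}\}$.

We will use the following standard facts about Knuth equivalence \cite[Chapter 7 and its Appendix 1]{EC2}.
\begin{itemize}
\item The recording tableau gives a bijection, preserving descent sets, from a Knuth class of words with distinct letters to the standard Young tableaux of some shape $\lambda$. The longest increasing subsequence of each word in the class has length $\lambda_1$.
\item Replacing a factor of a word by a Knuth equivalent factor gives a Knuth equivalent word.
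\item The inverses of Knuth equivalent permutations have the same descent set.
\end{itemize}

\begin{lem}\label{l-knuth}
If $\mathcal{K}$ is a Knuth class of $12\cdots k$-avoiding words with distinct letters, then
\[
\sum_{u\in\mathcal{K}}\bW(u)=\sum_{u\in\mathcal{K}}\CT\bigl(F_u(a)\Delta(a)\bT(\bar a)\bigr).
\]
\end{lem}

\begin{proof}
Let $\lambda$ be the shape of $\mathcal{K}$. Since $\lambda_1\le d$, the conjugate $\lambda'$ has at most $d$ parts. For a composition $L=(L_1,\dots,L_r)$ of $|\lambda|$, the number of words in $\mathcal{K}$ that can be cut into increasing segments of lengths $L_1,\dots,L_r$ is the Kostka number $K_{\lambda L}$. By \eqref{e-seg}, the left-hand side is therefore $\sum_LK_{\lambda L}\bV_{L_1}\cdots\bV_{L_r}$.

Transposing a standard tableau complements its descent set. Hence $\sum_{u\in\mathcal{K}}F_u(a)$ is the Schur polynomial $s_{\lambda'}(a)$ \cite[Theorem 7.19.7]{EC2}. We also have
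\[
\bT(\bar a)=\sum_L\bV_{L_1}\cdots\bV_{L_r}\,e_{L_1}(\bar a)\cdots e_{L_r}(\bar a)
=\sum_L\bV_{L_1}\cdots\bV_{L_r}\sum_\mu K_{\mu L}\,s_{\mu'}(\bar a).
\]
So it is enough to know that $\CT(s_\mu(a)\Delta(a)s_\nu(\bar a))$ is $1$ if $\mu=\nu$ and $0$ otherwise, for partitions $\mu,\nu$ with at most $d$ parts. This is the usual orthogonality of Schur polynomials. Indeed, put $\bar a_c=a_c^{-1}$, use the bialternant formula, and average over all permutations of the variables. The constant term becomes that of $\frac1{d!}\det(a_i^{\mu_j+d-j})\det(a_i^{-(\nu_j+d-j)})$.
\end{proof}

When $\bA$ and $\bD$ are both the $1\times1$ matrix $1$, we have $\bW(u)=1$ and $\bT(\bar a)=1/(1-e_1(\bar a))$.

\subsection{Marked permutations}

A \textit{marked permutation} is a pair $(\pi,S)$ with $\pi\in\Sn_n$ and $S\subseteq[n]$. The points at the positions in $S$ are its \textit{marks}. Let $m=|S|$. We attach the following data to $(\pi,S)$.
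\begin{itemize}
\item Its \textit{type} is the pattern $\tau\in\Sn_m$ formed by the marks.
\item Its \textit{column words} $u_0,\dots,u_m$ are the possibly empty factors of $\pi$ before, between, and after the marked letters. Its \textit{row words} $v_0,\dots,v_m$ are the column words of $(\pi^{-1},\pi(S))$.
\item Its \textit{cell matrix} is $M=M(\pi,S)=(M_{ij})_{0\le i,j\le m}$. Here $M_{ij}$ is the number of unmarked points having exactly $i$ marks to their left and exactly $j$ marks below them.
\end{itemize}
For example, $(5764132,\{2,4\})$ has type $21$, column words $5$, $6$, $132$, and row words $576$, $13$, and the empty word. The nonzero entries of its cell matrix are $M_{01}=M_{11}=1$ and $M_{20}=3$. In general $n=m+\sum_{i,j}M_{ij}$, and the $h$th mark from the left is the point
\begin{equation}\label{e-coord}
\Bigl(h+\sum_{i<h}\sum_jM_{ij},\ \ \tau_h+\sum_{j<\tau_h}\sum_iM_{ij}\Bigr).
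\end{equation}

We now count marked permutations by their cell matrices. From here on we need several alphabets, and we write $a_i=(a_{i1},\dots,a_{id})$ and $b_i=(b_{i1},\dots,b_{id})$ for $0\le i\le m$. Each has a barred partner. We also take variables $z_{ij}$ and put $z^M\coloneqq\prod_{i,j}z_{ij}^{M_{ij}}$. Consider the finite grid
\[
\Gamma\coloneqq\bigl\{(i+c/k,\ j+c'/k):0\le i,j\le m,\ \ c,c'\in[d]\bigr\}.
\]
Call $B\subseteq\Gamma$ \textit{$\tau$-admissible} if $B\cup\{(h,\tau_h):h\in[m]\}$ contains no sequence of $k$ points that is strictly increasing in both coordinates. Define the rational function
\[
R_\tau\coloneqq\sum_{B\ \tau\text{-admissible}}\ \ \prod_{(i+c/k,\,j+c'/k)\in B}\frac{z_{ij}a_{ic}b_{jc'}}{1-z_{ij}a_{ic}b_{jc'}} .
\]

\begin{thm}\label{t-marked}
Fix $\tau\in\Sn_m$ and matrix indices $p_i,q_i$ for $0\le i\le m$. Then
\[
\sum_{(\pi,S)}z^{M(\pi,S)}\prod_{i=0}^m\bW(u_i)_{p_iq_i}
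=\CT\Biggl(R_\tau\prod_{i=0}^m\frac{\Delta(a_i)\,\bT(\bar a_i)_{p_iq_i}\,\Delta(b_i)}{1-e_1(\bar b_i)}\Biggr),
\]
where the sum is over all marked permutations of type $\tau$ in which $\pi$ avoids $12\cdots k$.
\end{thm}

The constant term is taken separately in each coefficient of $z^M$, where it is a finite sum. For $m=0$ and trivial weights, the Cauchy identity turns the theorem into the classical sum over pairs of tableaux that underlies the formulas of Gessel \cite{Ges90} and Rains \cite{Rai}. The use of Knuth classes to obtain symmetric functions from avoidance classes is familiar; see \cite{HPS}. Operations confined to blocks of rows and columns of a matrix also appear, for a different purpose, in the filtered RSK of Price, Stelzer, and Yong \cite{PSY}.

\begin{proof}
Fix $M$. The coefficient of $z^M$ on the left is a finite sum. We regard each summand as a product of $2m+2$ factors: $\bW(u_i)_{p_iq_i}$ for each column word, and $1$ for each row word. We claim that these factors can be replaced, one at a time and without changing the sum, by
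\[
\CT\bigl(F_{u_i}(a_i)\Delta(a_i)\bT(\bar a_i)_{p_iq_i}\bigr)
\qquad\text{and}\qquad
\CT\Bigl(\frac{F_{v_j}(b_j)\Delta(b_j)}{1-e_1(\bar b_j)}\Bigr),
\]
respectively. Each factor, old or new, depends only on the length and descent set of its word.

Suppose that $u_i$ is changed to a Knuth equivalent word. The marks, the cell matrix, and the other column words stay the same. The new permutation is Knuth equivalent to $\pi$, so it avoids $12\cdots k$, and its inverse has the same descent set as $\pi^{-1}$. In particular, the row words keep their descent sets. Our sum thus splits into groups in which $u_i$ runs through a whole Knuth class while the other $2m+1$ factors are constant. Lemma \ref{l-knuth} justifies the replacement for $u_i$ in each group. The same argument applied to $\pi^{-1}$ justifies the replacement for $v_j$, and the claim follows.

It remains to prove that
\begin{equation}\label{e-R}
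\sum_{(\pi,S)}z^{M(\pi,S)}\prod_{i=0}^mF_{u_i}(a_i)F_{v_i}(b_i)=R_\tau .
\end{equation}
A term on the left is a marked permutation with some extra cuts. Each of the $m+1$ vertical strips determined by the marks is cut into $d$ possibly empty \textit{narrow columns}, and each horizontal strip into $d$ possibly empty \textit{narrow rows}. The points in any narrow column or narrow row must be decreasing. Give the $c$th narrow column of strip $i$ the label $\gamma=i+c/k$, and label the narrow rows by $\delta=j+c'/k$ in the same way. Let $N_{\gamma\delta}$ be the number of points in narrow column $\gamma$ and narrow row $\delta$. The weight of the term is $\prod(z_{ij}a_{ic}b_{jc'})^{N_{\gamma\delta}}$.

If we disregard pattern avoidance, then every array $N\in\mathbb{N}^\Gamma$ comes from exactly one such object. To see this, name the points counted by $N_{\gamma\delta}$ from left to right as $(\gamma,\delta,l)$ with $1\le l\le N_{\gamma\delta}$, and name the $h$th mark $(h,\tau_h,1)$. The left-to-right order of all points must be the lexicographic order of the triples $(\gamma,-\delta,l)$. The bottom-to-top order must be that of the triples $(\delta,-\gamma,-l)$. Conversely, these two orders define an object of the required kind.

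In this description, two points form an increasing pair exactly when both $\gamma$ and $\delta$ strictly increase. Hence $\pi$ avoids $12\cdots k$ if and only if the support of $N$ is $\tau$-admissible. Summing over arrays with a given support proves \eqref{e-R}.
\end{proof}

\subsection{Fixed points}

Theorem \ref{t-marked} already gives a formula for the distribution of fixed points. Let $R_m$ be the result of setting every $z_{ij}$ equal to $1$ in $R_{12\cdots m}$.

\begin{thm}\label{t-fix}
We have
\[
\sum_{n=0}^\infty\ \sum_{\pi\in\Sn_n(12\cdots k)}s^{\fix(\pi)}x^n
=\sum_{m=0}^{d}(s-1)^mx^m\CT\Biggl(R_m\prod_{i=0}^m\frac{\Delta(a_i)\Delta(b_i)}{1-x\,e_1(\bar a_i)e_1(\bar b_i)}\Biggr),
\]
where the constant term is taken in each coefficient of $x^n$.
\end{thm}

Setting $s=0$ gives the generating function for $\tilde d_n(12\cdots k)$. As a small example, take $k=2$. Then $R_0=1/(1-a_{01}b_{01})$ and $R_1=1/((1-a_{01}b_{11})(1-a_{11}b_{01}))$, so the right-hand side is $1/(1-x)+(s-1)x/(1-x^2)$. This says that $n\cdots21$ has a fixed point exactly when $n$ is odd.

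\begin{proof}
Expand $s^{\fix(\pi)}$ as the sum of $(s-1)^{|S|}$ over all sets $S$ of fixed points. Fixed points form an increasing subsequence, so $|S|\le d$. A set $S$ of size $m$ consists of fixed points if and only if $(\pi,S)$ has type $12\cdots m$ and $|u_i|=|v_i|$ for every $i$.

Apply Theorem \ref{t-marked} with trivial weights. In each monomial of $\Delta$, the barred and unbarred degrees are equal. So the marked permutations with $|u_i|=|v_i|=n_i$ for all $i$ are counted by
\[
\CT\Bigl(R_m\prod_{i=0}^m\Delta(a_i)\Delta(b_i)\,e_1(\bar a_i)^{n_i}e_1(\bar b_i)^{n_i}\Bigr).
\]
Now multiply by $(s-1)^mx^{m+n_0+\cdots+n_m}$ and sum.
\end{proof}

\subsection{Local and regular weights}

We next isolate a large family of weights to which Theorem \ref{t-marked} applies. A subset of $\mathbb{N}^r$ is \textit{polyhedral} if it is defined by finitely many linear equations and inequalities with integer coefficients, not necessarily homogeneous. All affine maps below have integer coefficients. We need two published results: the generating function $\sum_{e\in\Omega}\xi^e$ of a polyhedral set $\Omega$ is rational \cite[Section 4.5]{EC1}, and the coefficientwise product of two D-finite power series is D-finite (Lipshitz \cite{Lip}).

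We also need a remark on specialization. Suppose that $H$ is a D-finite series in $x$ whose coefficients are polynomials in the other variables. Then $H$ stays D-finite when one of those variables $\xi$ is given a rational value $c$. Indeed, take the differential equation in any remaining variable, divide it by the highest power of $\xi-c$ common to all its coefficients, and put $\xi=c$.

\begin{lem}\label{l-extract}
Let $G=\sum_eg(e)\xi^e$ be a rational power series in $r$ variables, and let $\Omega\subseteq\mathbb{N}^r$ be polyhedral. Let $\nu$ and $\varphi$ be affine maps that send $\Omega$ to exponents for $x$ and for $y$, respectively. Suppose that for each $n$, only finitely many $e\in\Omega$ have $\nu(e)=n$ and $g(e)\ne0$. Then $\sum_{e\in\Omega}g(e)x^{\nu(e)}y^{\varphi(e)}$ is D-finite.
\end{lem}

\begin{proof}
The series $\sum_{e\in\Omega}\xi^ex^{\nu(e)}y^{\varphi(e)}$ is the generating function of a polyhedral set, so it is rational. Take its coefficientwise product with $G/\bigl((1-x)\prod_l(1-y_l)\bigr)$, and then set each variable in $\xi$ equal to $1$.
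\end{proof}

Given a type $\tau$, a polyhedral set $\Omega$ of cell matrices, and an affine map $\varphi$ from $\Omega$ to exponents for $y$, consider the function
\begin{equation}\label{e-local}
\pi\longmapsto\sum_{\substack{S:\ (\pi,S)\text{ has type }\tau\\ M(\pi,S)\in\Omega}}y^{\varphi(M(\pi,S))}.
\end{equation}
A \textit{local weight} is a finite $\mathbb{Q}[y]$-linear combination of such functions. For instance, the number of occurrences of a fixed pattern is a local weight.

Suppose that $S\subseteq S'$. Once we know the type of $(\pi,S')$ and which of its marks belong to $S$, the matrix $M(\pi,S)$ is an affine function of $M(\pi,S')$. It follows that a product of local weights is local: group the pairs $(S_1,S_2)$ by the type of $S_1\cup S_2$ and by which of its marks lie in each set.

A \textit{regular weight} is a function on nonempty permutations of the form
\[
\omega(\pi)=\mathbf{p}\,\bU_1\cdots\bU_{n-1}\,\mathbf{q},
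\]
where the $\bU_i\in\{\bA,\bD\}$ are as before, and $\mathbf{p}$ and $\mathbf{q}$ are a row vector and a column vector over $\mathbb{Q}[y]$. These are the weights computed by a finite weighted automaton that reads the descent word.

\begin{thm}\label{t-general}
Let $f$ be a local weight and $\omega$ a regular weight. If $\sigma$ is $12\cdots k$ or $k\cdots21$, then
\[
\sum_{n=1}^\infty\ \sum_{\pi\in\Sn_n(\sigma)}f(\pi)\,\omega(\pi)\,x^n
\]
is D-finite.
\end{thm}

\begin{proof}
Replacing each letter $\pi_i$ by $n+1-\pi_i$ exchanges the two patterns and preserves both families of weights, so we may take $\sigma=12\cdots k$. We may also assume that $f$ is given by \eqref{e-local}. Replace $\bA$ and $\bD$ by the bordered matrices
\[
\begin{bmatrix}\bA&0\\0&0\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}\bD&\mathbf{q}\\0&0\end{bmatrix}.
\]
Then $\omega(\pi)$ is the last entry of $[\,\mathbf{p}\ \ 0\,]\,\bW(\pi)$. It therefore suffices to show that every entry of $\sum_\pi f(\pi)\bW(\pi)x^{|\pi|}$ is D-finite.

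By \eqref{e-seg} and \eqref{e-local}, this matrix is a sum over triples consisting of $\pi$, a set $S$, and a cutting of $\pi$ into increasing segments. Let $S'$ be the set of positions in the segments that meet $S$. Segments have length at most $d$, so $m'\coloneqq|S'|\le d|S|$. Group the triples according to three pieces of data: the type $\tau'$ of $(\pi,S')$, which of its marks lie in $S$, and how its marks are divided into segments. There are finitely many groups.

Fix a nonempty group. A $12\cdots k$-avoiding marked permutation $(\pi,S')$ of type $\tau'$ occurs in it exactly when $M(\pi,S)\in\Omega$ and every column word between two marks of the same segment is empty. These conditions say that $M(\pi,S')$ lies in a certain polyhedral set. The unmarked segments form arbitrary cuttings of the column words $u_0,\dots,u_{m'}$ into increasing segments. Summing over these cuttings with \eqref{e-seg}, we find that $(\pi,S')$ contributes
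\[
x^{|\pi|}\,y^{\varphi(M(\pi,S))}\;\bW(u_0)\,\bC_1\bW(u_1)\,\bC_2\cdots\bC_{m'}\bW(u_{m'}).
\]
Here $\bC_h=\bV_l$ if the $h$th mark begins a segment of length $l$, and $\bC_h=\bI$ otherwise. The $\bC_h$ depend only on the group, and the exponents of $x$ and $y$ are affine in $M(\pi,S')$.

Each entry of the matrix product is a fixed $\mathbb{Q}[y]$-linear combination of products $\prod_i\bW(u_i)_{p_iq_i}$. For each such product, let $G$ be the expression inside $\CT$ in Theorem \ref{t-marked}, for the type $\tau'$. It is a rational power series in the variables $z$, $a$, $\bar a$, $b$, $\bar b$, and $y$. Taking the constant term imposes linear equations on its exponents, and our conditions on $M(\pi,S')$ are polyhedral conditions on the exponent of $z$. For a given length $|\pi|$, only finitely many monomials of $G$ satisfy all of these. Lemma \ref{l-extract} completes the proof.
\end{proof}

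\subsection{Excedances and the joint distribution}

The number of excedances is unbounded, so we cannot mark all of them. It turns out to be enough to mark at most $d$.

\begin{lem}\label{l-exc}
On $12\cdots k$-avoiding permutations, $s^{\fix(\pi)}t^{\exc(\pi)}$ agrees with a local weight.
\end{lem}

\begin{proof}
Any point northwest of an excedance is an excedance, and any point southeast of a drop is a drop. Call an excedance \textit{extreme} if no excedance lies southeast of it, and a drop \textit{extreme} if no drop lies northwest of it. Let $S(\pi)$ consist of the extreme excedances, the fixed points, and the extreme drops. For example, $S(5764132)=\{1,3,4,5,6\}$. Each of the three sets is an increasing subsequence, so $|S(\pi)|\le3d$.

For any marked permutation $(\pi,S)$, let $S_+$, $S_0$, and $S_-$ be the sets of marks above, on, and below the diagonal. We claim that $S=S(\pi)$ if and only if
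\begin{enumerate}
\item[(a)] each of $S_+$ and $S_-$ is an increasing subsequence, and
\item[(b)] every unmarked point is northwest of a mark in $S_+$ or southeast of a mark in $S_-$.
\end{enumerate}
The set $S(\pi)$ has both properties. Conversely, (b) implies that every unmarked point is a non-extreme excedance or a non-extreme drop, so $S(\pi)\subseteq S$. If a mark in $S_+$ had an excedance to its southeast, then by (b) it would have a mark of $S_+$ to its southeast, contrary to (a). So the marks in $S_+$ are extreme, and likewise for $S_-$. This proves the claim.

Now fix a type of length at most $3d$, and a division of its marks into $S_+$, $S_0$, and $S_-$ that satisfies (a). By \eqref{e-coord}, the requirement that each mark lie in the prescribed place relative to the diagonal is a polyhedral condition on $M$. Condition (b) says that certain entries of $M$ vanish. When these conditions hold, $\fix(\pi)=|S_0|$, and $\exc(\pi)$ is $|S_+|$ plus the sum of the $M_{ij}$ over the cells northwest of some mark in $S_+$. Summing over the finitely many choices gives a local weight, in which each $\pi$ is counted once.
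\end{proof}

\begin{proof}[Proof of Theorem \ref{t-main}]
Suppose that the descent word of $\pi$ begins with exactly $i\ge0$ letters $\mathsf{A}$, followed by exactly $j\ge0$ letters $\mathsf{D}$. Then $\pix(\pi)=i$ if $j$ is odd, and $\pix(\pi)=i+1$ if $j$ is even. The five descent statistics count factors of length at most two. All six statistics can thus be accumulated by a finite automaton. It need only remember the last letter read, whether it is still within one of the first two blocks, and the parity of $j$. Hence $y_1^{\pix}y_2^{\des}y_3^{\pk}y_4^{\val}y_5^{\dasc}y_6^{\ddes}$ is a regular weight.

D-finiteness now follows from Lemma \ref{l-exc} and Theorem \ref{t-general}. The assertions about P-recursiveness follow by specializing variables to $0$ or $1$.
\end{proof}

\subsection{Odd cycles and moments}

We record two further consequences. Let $\cyc_j(\pi)$ be the number of cycles of $\pi$ of length $j$.

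\begin{thm}\label{t-more}
The series in Theorem \ref{t-main} remains D-finite if each summand is multiplied by finitely many factors of the following kinds:
\begin{enumerate}
\item[\normalfont(a)] $s_j^{\cyc_j(\pi)}$, where $j$ is odd and $s_j$ is a new variable;
\item[\normalfont(b)] the number of occurrences in $\pi$ of a fixed pattern.
\end{enumerate}
\end{thm}

For example, the sum of the $r$th powers of the inversion numbers of the $12\cdots k$-avoiding derangements of length $n$ is P-recursive for each fixed $r$.

\begin{proof}
It suffices to show that each factor agrees with a local weight, and we have already noted this for (b). A set of $j$ marks is a cycle exactly when, for one cyclic ordering of the marks, the value of each mark is the position of the next. By \eqref{e-coord}, $\cyc_j$ is therefore a local weight.

A $12\cdots k$-avoiding permutation is a union of $d$ decreasing subsequences. Classify each $i\in[n]$ according to which of these subsequences contain the points at positions $i,\pi(i),\dots,\pi^{j-1}(i)$. When $j$ is odd, $\pi^j$ is decreasing on each of the at most $d^j$ classes, and so has at most one fixed point in each. Thus $\cyc_j(\pi)\le d^j$, and
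\[
s_j^{\cyc_j(\pi)}=\sum_{h=0}^{d^j}\binom{\cyc_j(\pi)}{h}(s_j-1)^h
\]
is a polynomial in a local weight.
\end{proof}

\section{Excedances under other pattern restrictions}\label{s-other}

We now ask which other patterns admit a theorem like Theorem \ref{t-main}. The \textit{direct sum} $\alpha\oplus\beta$ is obtained by placing the points of $\beta$ northeast of those of $\alpha$, and the \textit{skew sum} $\alpha\ominus\beta$ by placing them southeast. A nonempty permutation is \textit{indecomposable} if it is not a direct sum of two nonempty permutations. Let $\mathcal{F}$ be the set of direct sums of copies of $1$ and $21$. Its members of length $k$ are counted by the Fibonacci number $f_{k+1}$, where $f_1=f_2=1$.

\begin{thm}\label{t-neg}
If $\sigma\notin\mathcal{F}$ and $\sigma\ne321$, then neither $E_n(\sigma;t)$ nor $\tilde E_n(\sigma;t)$ is P-recursive.
\end{thm}

Table \ref{tb-summary} summarizes the resulting picture.

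\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
$\sigma$ & $E_n(\sigma;t)$ and $\tilde E_n(\sigma;t)$ & Reference\\
\hline
$12\cdots k$ & P-recursive & Theorem \ref{t-main}\\
\hline
$21$ & P-recursive & trivial\\
\hline
$132$, $213$, $321$ & P-recursive & Elizalde \cite{Eli04,Eli12}\\
\hline
other members of $\mathcal{F}$ & not decided here & Question \ref{q-open}\\
\hline
all remaining patterns & not P-recursive & Theorem \ref{t-neg}\\
\hline
\end{tabular}
\caption{Summary of results on excedance polynomials.}\label{tb-summary}
\end{table}

To prove the theorem, we fix the number of drops and show that the exponential growth rate keeps changing as this number increases. Studying a two-variable series through the singularities of its coefficients is an idea of Guttmann and Enting \cite{GE}, which Rechnitzer \cite{Rec} turned into proofs for lattice polygons.

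\subsection{Preliminary lemmas}

The \textit{growth rate} of a sequence of nonnegative numbers $N_n$ is $\limsup_nN_n^{1/n}$.

\begin{lem}\label{l-finite}
Let $P_n(t)=\sum_mN_{n,m}t^m$ be a P-recursive sequence of polynomials with nonnegative coefficients. Suppose that for each $m$, the growth rate $\gamma_m$ of $(N_{n,m})_{n\ge0}$ is finite. Then the $\gamma_m$ take only finitely many values.
\end{lem}

\begin{proof}
Put $H_m(x)\coloneqq\sum_nN_{n,m}x^n$. The series $\sum_mH_m(x)t^m$ is annihilated by a nonzero operator $\sum_it^i\mathcal{L}_i$, where the $\mathcal{L}_i$ are linear differential operators in $x$ with coefficients in $\mathbb{C}[x]$. After dividing by a power of $t$, we may assume that $\mathcal{L}_0\ne0$. Then
\[
\mathcal{L}_0H_m=-\sum_{i=1}^m\mathcal{L}_iH_{m-i}\qquad(m\ge0).
\]
Let $Z$ be the finite set of zeros of the leading coefficient of $\mathcal{L}_0$. By induction on $m$ and the existence theorem for linear differential equations, $H_m$ continues analytically along every path in $\mathbb{C}\setminus Z$ that starts sufficiently near $0$. If $\gamma_m>0$, then $H_m$ has a singularity on its circle of convergence, and so $1/\gamma_m=|\zeta|$ for some $\zeta\in Z$.
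\end{proof}

The \textit{code} of $\pi$ is the sequence whose $i$th entry is the number of letters to the left of $\pi_i$ that exceed $\pi_i$. It determines $\pi$. Let $\mathcal{B}_m$ be the set of permutations whose code entries are all at most $m$. These are the permutations of bounded drop size studied in \cite{CCDG}. The set $\mathcal{B}_m$ is closed under taking patterns and direct sums, and every $\pi\in\mathcal{B}_m$ satisfies $\pi_i\ge i-m$ for all $i$.

\begin{lem}\label{l-strict}
Let $\alpha$ be indecomposable with $|\alpha|\ge3$, and let $g_m(\alpha)$ be the growth rate of $|\Sn_n(\alpha)\cap\mathcal{B}_m|$. Then $1\le g_m(\alpha)<g_{m+1}(\alpha)<\infty$ for all $m\ge0$.
\end{lem}

\begin{proof}
Put $N_n\coloneqq|\Sn_n(\alpha)\cap\mathcal{B}_m|$ and $g\coloneqq g_m(\alpha)$. Increasing permutations show that $N_n\ge1$, and deleting the last code entry shows that $N_{n+1}\le(m+1)N_n$. Hence $1\le g\le m+1$.

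Let $\pi$ be counted by $N_{i+j}$. Its first $i$ code entries are determined by the pattern of its first $i$ letters. If one of these letters exceeds one of the last $j$ letters, then it must be among the $m$ largest of the first $i$. So the last $j$ code entries are determined by the pattern formed by the $\min(i,m)$ largest of the first $i$ letters together with the last $j$ letters. Therefore
\[
N_{i+j}\le N_iN_{j+\min(i,m)}\le(m+1)^mN_iN_j .
\]
Fekete's lemma, applied to $(m+1)^mN_n$, gives $(m+1)^mN_n\ge g^n$. Consequently $\sum_nN_nx^n\to\infty$ as $x$ increases to $1/g$.

Since $\alpha$ is indecomposable, the permutations under consideration are closed under direct sums. Thus $\sum_nN_nx^n=1/(1-I_m(x))$, where $I_m$ counts the indecomposable ones. It follows that $I_m(x)\to1$ as $x$ increases to $1/g$.

The permutations $23\cdots(m+2)1$ and $(m+2)\cdots21$ are indecomposable and belong to $\mathcal{B}_{m+1}\setminus\mathcal{B}_m$. They have no common pattern of length 3, so one of them avoids $\alpha$. Hence $I_{m+1}(x)\ge I_m(x)+x^{m+2}$ coefficientwise. The right-hand side reaches $1$ at some $x_0<1/g$, so the series $\sum_rI_{m+1}(x)^r$ diverges at $x_0$. We conclude that $g_{m+1}(\alpha)\ge1/x_0>g$.
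\end{proof}

\subsection{Permutations with few drops}

If the last letter of $\sigma$ is $1$, define $\sigma^*$ by $\sigma=\sigma^*\ominus1$. Otherwise, let $\sigma^*\coloneqq\sigma$. For example, $(4321)^*=321$ and $(3412)^*=3412$.

In this subsection we assume that $\sigma^*\notin\mathcal{F}$. Write $\sigma^*=\alpha_1\oplus\cdots\oplus\alpha_r$ with each $\alpha_i$ indecomposable. At least one $\alpha_i$ has length 3 or more, and we set
\[
g_m\coloneqq\max\{g_m(\alpha_i):|\alpha_i|\ge3\}.
\]
By Lemma \ref{l-strict}, the sequence $g_m$ is strictly increasing.

\begin{lem}\label{l-lower}
For $m\ge1$, the number of $\sigma$-avoiding derangements with exactly $m$ drops has growth rate at least $g_{m-1}$.
\end{lem}

\begin{proof}
Let $\rho=12\cdots m$ if $\sigma$ ends in $1$, and let $\rho=m\cdots21$ otherwise. Take any $\beta\in\mathcal{B}_{m-1}$ of length at least $m$ that avoids some $\alpha_i$, and hence avoids $\sigma^*$. Since $\beta_j+m\ge j+1$, the first $|\beta|$ positions of $\beta\ominus\rho$ are excedances. The last $m$ positions are drops.

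An occurrence of $\sigma$ in $\beta\ominus\rho$ would give $\sigma=\sigma'\ominus\sigma''$, where $\sigma'$ is a pattern of $\beta$ and $\sigma''$ is a possibly empty pattern of $\rho$. If $\sigma$ ends in $1$, then the increasing pattern $\sigma''$ has length at most one. If it does not, then the decreasing pattern $\sigma''$ is empty. In either case $\sigma'$ contains $\sigma^*$, which is impossible. So $\beta\ominus\rho$ avoids $\sigma$, and the lemma follows.
\end{proof}

\begin{lem}\label{l-upper}
For $m\ge0$, the number of $\sigma$-avoiding permutations with at most $m$ drops has growth rate at most $g_m$.
\end{lem}

\begin{proof}
Let $\pi\in\Sn_n(\sigma)$ have at most $m$ drops. For every $c$ we have
\begin{equation}\label{e-cross}
\#\{i\le c:\pi_i>c\}=\#\{i>c:\pi_i\le c\}\le m,
\end{equation}
because the second set consists of drops. For an interval $J\subseteq[n]$, let $\pi[J]$ be the pattern of the points in the square $J\times J$. Remove from $[n]$ the set $Y$ of all positions and values of drops. At most $2m+1$ maximal intervals remain.

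Let $J$ be one of them. We claim that $\pi[J]$ is increasing or avoids $\sigma^*$. This is clear when $\sigma^*=\sigma$, so suppose that $\sigma=\sigma^*\ominus1$ and that $\pi[J]$ is not increasing. Then some $c\in J$ is not fixed, and so is an excedance. By \eqref{e-cross}, there is a drop $i>c$ with $\pi_i\le c$. As $i$ and $\pi_i$ belong to $Y$, this point is southeast of the whole square $J\times J$. Hence $\pi$ contains $\pi[J]\ominus1$, and the claim follows.

If $\pi[J]$ is not increasing, we subdivide $J$. Let $J_1$ be its longest initial subinterval, possibly empty, for which $\pi[J_1]$ avoids $\alpha_1$. If $J_1\ne J$, discard the next index and repeat the process on the rest of $J$ with $\alpha_2$, then with $\alpha_3$, and so on. If $r$ indices were discarded, then $J\times J$ would contain $r$ successive diagonal squares containing $\alpha_1,\dots,\alpha_r$, and thus an occurrence of $\sigma^*$. So the process exhausts $J$ using at most $r$ subintervals.

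We now have at most $(2m+1)r$ disjoint intervals $J'$, which cover all but at most $2m+(2m+1)r$ indices. Each $\pi[J']$ is increasing or avoids some $\alpha_i$. A permutation avoiding $1$ or $21$ is increasing, so in every case $\pi[J']$ avoids some $\alpha_i$ of length at least 3.

No position $i\in J'$ is a drop. By \eqref{e-cross} with $c=i-1$, at most $m$ larger letters precede $\pi_i$, and so $\pi[J']\in\mathcal{B}_m$. By \eqref{e-cross} with $c=\max J'$, at most $m$ points with positions in $J'$ lie outside $J'\times J'$. The total number of points outside our squares is thus bounded in terms of $m$ and $\sigma$.

The permutation $\pi$ is determined by the intervals $J'$, the points outside their squares, and the patterns $\pi[J']$. There are $n^{O(1)}$ choices for the first two. Given these, there are $O((g_m+\varepsilon)^n)$ choices for the patterns, for any fixed $\varepsilon>0$, since boundedly many patterns are involved and their lengths sum to at most $n$.
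\end{proof}

\begin{prop}\label{p-drops}
If $\sigma^*\notin\mathcal{F}$, then none of the three sequences
\[
\sum_{\pi\in\Sn_n(\sigma)}t^{\drop(\pi)},\qquad
\sum_{\pi\in\Sn_n(\sigma)}t^{\drop(\pi)+\fix(\pi)},\qquad
\sum_{\substack{\pi\in\Sn_n(\sigma)\\ \fix(\pi)=0}}t^{\drop(\pi)}
\]
is P-recursive.
\end{prop}

\begin{proof}
In each case, the coefficient of $t^m$ counts a set of $\sigma$-avoiding permutations with at most $m$ drops, and this set includes all $\sigma$-avoiding derangements with exactly $m$ drops. By Lemmas \ref{l-lower} and \ref{l-upper}, its growth rate $\gamma_m$ is finite and
\[
\gamma_m\le g_m<g_{m+1}\le\gamma_{m+2}\qquad(m\ge0).
\]
So the $\gamma_m$ take infinitely many values, and Lemma \ref{l-finite} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-neg}]
We first show that $\sigma^*$ and $(\sigma^{-1})^*$ cannot both lie in $\mathcal{F}$. Suppose that they do. The set $\mathcal{F}$ is closed under inverses and does not contain $\sigma$, so both $\sigma$ and $\sigma^{-1}$ end in $1$. That is, $\sigma$ ends with its smallest letter and begins with its largest. Then $\sigma^*$ also begins with its largest letter, and so is indecomposable. This forces $\sigma^*\in\{1,21\}$ and $\sigma\in\{21,321\}$, contrary to hypothesis.

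Note that $P_n(t)$ is P-recursive if and only if $t^nP_n(1/t)$ is, provided that $\deg P_n\le n$. If $\sigma^*\notin\mathcal{F}$, then $t^nE_n(\sigma;1/t)$ and $t^n\tilde E_n(\sigma;1/t)$ are the second and third sequences of Proposition \ref{p-drops}. Suppose instead that $(\sigma^{-1})^*\notin\mathcal{F}$. Inversion exchanges excedances and drops, so $E_n(\sigma;t)$ and $\tilde E_n(\sigma;t)$ are the first and third sequences of that proposition for $\sigma^{-1}$. In both cases we are done.
\end{proof}

\subsection{On desarrangements and the remaining patterns}

Derangements and desarrangements are equinumerous in $\Sn_n$, and $\exc$ and $\des$ are equidistributed there. Our results show how far apart the cycle statistics and the descent statistics can move under a pattern restriction. By Theorem \ref{t-general}, the descent polynomials of desarrangements avoiding either monotone pattern are P-recursive. The excedance polynomials of derangements share this property for every increasing pattern, but they lose it for $k\cdots21$ as soon as $k\ge4$.

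Theorem \ref{t-neg} concerns polynomials in $t$. It does not decide whether the numbers $\tilde d_n(\sigma)$ are P-recursive for the patterns it covers. For the polynomials, our methods leave $f_{k+1}-1$ patterns of each length $k\ge4$ undecided. The shortest are $1243$, $1324$, $2134$, and $2143$.

\begin{question}\label{q-open}
Is there a pattern $\sigma$ of length at least $4$, other than an increasing one, for which $E_n(\sigma;t)$ or $\tilde E_n(\sigma;t)$ is P-recursive?
\end{question}

\end{document}
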